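# Line search with variable sample size near a saddle point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steepest descent with Armijo backtracking is applied to averages over the first $N_k$ terms of one i.i.d. sample, where $N_k\to\infty$ is chosen adaptively. We ask whether the choice of sample sizes alone can make the iterates converge to a saddle point or maximizer of the expected objective. We assume that the point is nondegenerate, that the sampled functions are uniformly bounded in $C^3$ near it, that the noise excites every direction of negative curvature, and that the first trial step is short enough to be accepted there.

If the size may decrease, a suitable rule converges to the point with probability close to one from all nearby starts, whatever the Morse index. If the size never decreases, this is still possible from almost all nearby starts when the index is one or two. For index three or more it is impossible, provided that the noise covariance commutes with the Hessian on the negative eigenspace. For every index, a nondecreasing rule avoids the point if its sizes can be forecast up to a bounded factor, and each nondecreasing rule avoids it for almost every sampling law in a family of perturbations. Under two further nondegeneracy conditions we deduce avoidance for the rule of Krejić and Krklec with its cap on the sample size removed.

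**Key words:** stochastic optimization, line search, variable sample size, saddle point, sequential sampling, recurrence

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=E\,F(x,\xi), \tag{1}$$
when $f$ is approximated by the averages
$$\hat f_N(x)=\frac1N\sum_{i=1}^N F(x,\xi_i) \tag{2}$$
of a single sequence $\xi_1,\xi_2,\dots$ At iteration $k$, a variable sample size method takes a descent step for $\hat f_{N_k}$.

Some methods only let $N_k$ grow [4, 11]. Krejić and Krklec [5], building on Bastin, Cirillo and Toint [2], use two further freedoms. The size may decrease, and it is increased sequentially, one realization at a time, until a test is passed. Sequential sampling is also used in [16], and an unbounded sample is treated in [6].

The theory in [5] ends at stationarity. Its Table 3 reports that a few runs on the Aluffi–Pentini problem ended at a point listed as a maximizer, which is a saddle point with one direction of negative curvature. This suggests our question. *Can the choice of sample sizes by itself hold a descent method at such a point as $N_k\to\infty$, and which of the two freedoms does it need?*

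Two types of avoidance theorems are available. The first goes back to Pemantle [10] and Brandière and Duflo [3], and is given in a general form by Raimond and Tarrès [14]. It requires the errors to be martingale differences up to a small remainder. The second uses a random starting point and a stable manifold theorem [7], and now covers non-autonomous iterations [8] and stochastic gradients [13]. It requires the sequence of maps to be chosen independently of the starting point. Neither type applies here, since the error is a running mean and $N_k$ depends on both the iterates and the sample. In the opposite direction, [18] gives examples in which stochastic gradient descent converges to a maximizer where the noise vanishes. Our noise is nondegenerate.

Let $x^*$ be a stationary point whose Hessian has $u\ge1$ negative eigenvalues. We call it a saddle point of index $u$, also when $u=d$. Under the local assumptions A1–A4 of Section 2 we prove the following.

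1. With decreases, a rule can make convergence to $x^*$ as likely as desired from all nearby starts, for every $u$. Sequential sampling is not needed (Theorem 4.1).
2. Without decreases, a sequential rule can do the same from almost all nearby starts if $u\le2$ (Theorem 4.2). If $u\ge3$ and the noise covariance commutes with the Hessian on the negative eigenspace, every nondecreasing rule avoids $x^*$ almost surely (Theorem 4.4).
3. For every $u$, a nondecreasing rule avoids $x^*$ if each size can be forecast one iteration ahead up to a bounded factor (Theorem 4.3).
4. In a natural $u$-parameter family of sampling laws, each nondecreasing rule avoids the saddle point for almost every parameter. One randomized rule with decreases converges to it with positive probability for all parameters (Theorem 4.5).
5. The uncapped rule of [5] avoids $x^*$ if $F(x^*,\xi)$ has positive variance and $1$ is not an eigenvalue of the Hessian (Theorem 5.1).

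The threshold between two and three is the one in Pólya's theorem on the recurrence of random walks. The avoidance results need no random starting point. The rules in items 1 and 2 are built to converge to the saddle point, and their role is to show what a general theory cannot exclude.

Section 2 contains the assumptions and tools, and Section 3 the algorithms. The main results are proved in Section 4 and applied to the rule of [5] in Section 5.

## 2 Preliminaries

The iteration is
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla\hat f_{N_k}(x_k), \tag{3}$$
where $\eta,\beta\in(0,1)$ and $\alpha_k$ is the first of $1,\beta,\beta^2,\dots$ such that
$$\hat f_{N_k}(x_k-\alpha_kg_k)\le\hat f_{N_k}(x_k)-\eta\alpha_k|g_k|^2. \tag{4}$$

Let $\mathcal F_0$ be a $\sigma$-field, independent of the sample, which carries $x_0$ and any randomization. Let $\mathcal F_n$ be generated by $\mathcal F_0$ and $\xi_1,\dots,\xi_n$, and write $E_n=E(\cdot\mid\mathcal F_n)$. Put $\bar N_k=\max_{j\le k}N_j$ and $\bar N_{-1}=0$.

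A *rule* is a sequence $N_k$ such that $\bar N_k$ is a stopping time and $N_k$ is $\mathcal F_{\bar N_k}$-measurable. The value $\infty$ means that the run is broken off. A rule is *monotone* if it is nondecreasing, and *predictable* if $N_k$ is $\mathcal F_{\bar N_{k-1}}$-measurable. The events of interest are
$$\mathcal E=\{\text{all }N_k<\infty,\ N_k\to\infty,\ x_k\to x^*\},\qquad \mathcal E^\uparrow=\mathcal E\cap\{N_k=\bar N_k\text{ for all large }k\}.$$
They coincide for monotone rules. We make the following assumptions.

**A1** The $\xi_i$ are independent copies of $\xi$.

**A2** $F$ is measurable and $F(\cdot,\xi)\in C^1(\mathbb R^d)$. On a neighborhood of $x^*$, the functions $F(\cdot,\xi)$ are bounded in $C^3$ uniformly in $\xi$.

**A3** $\nabla f(x^*)=0$. The matrix $H=\nabla^2f(x^*)$ is nonsingular, has exactly $u\ge1$ negative eigenvalues, and has all eigenvalues below $2(1-\eta)$.

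**A4** The projection of $\nabla F(x^*,\xi)$ on the negative eigenspace of $H$ has a positive definite covariance matrix $\Sigma$.

Backtracking from $\bar\alpha$ instead of $1$ amounts to replacing $F$ by $\bar\alpha F$. So the last part of A3 only restricts the first trial step.

Take $x^*=0$ and orthonormal coordinates $x=(x^+,x^-)\in\mathbb R^{d-u}\times\mathbb R^u$ in which $I-H=\operatorname{diag}(S,A)$, with $A=\operatorname{diag}(a_1,\dots,a_u)$. Fix $q<1$ with $\|S\|<q$ and $\|A^{-1}\|<q$. Let $\chi$ be a smooth cutoff equal to one on the unit ball. For a small $r_1>0$ put
$$G(x,\xi)=Hx+\chi(x/r_1)\big(\nabla F(x,\xi)-Hx\big),\qquad T(x)=x-E\,G(x,\xi),$$
$$\zeta_i=G(\cdot,\xi_i)-E\,G(\cdot,\xi),\qquad e_n=\frac1n\sum_{i\le n}\zeta_i,\qquad w_n=e_n(0)^-.$$
Then $T-(I-H)$ has Lipschitz constant $O(r_1)$, the fields $\zeta_i$ are uniformly bounded in $C^2$, and $nw_n$ is a centered random walk with step covariance $\Sigma$.

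We write $\|e\|$ for the $C^1$ norm of a vector field, $T_e=T-e$, and $T_n=T_{e_n}$. After $r_1$ we fix a much smaller $r_0$. The constants $C,c>0$ may change from line to line and do not depend on $r_0$. By A3 and Taylor's formula, the unit step satisfies (4) near $x^*$, so
$$x_{k+1}=T_{N_k}(x_k)\qquad\text{if } |x_k|\le r_0\text{ and }\|e_{N_k}\|\le r_0. \tag{5}$$

The first lemma is obtained by the classical Lyapunov–Perron method. It concerns fields $e$ with $\|e\|\le2r_0$ whose second derivatives obey the same bound as those of the $\zeta_i$. Put $B_m=A^{-1}+\dots+A^{-m}$, so that $B_\infty=(A-I)^{-1}$.

**Lemma 2.1.** *For $0\le m\le\infty$ there are maps $\phi_m(x,e)=x^--h_m(x^+,e)$, with $h_m$ 1-Lipschitz in $x^+$ and $\phi_0(x,e)=\phi_m(x,0)=:\phi(x)$, which have the following properties. Here $|x|\le r_0$, $\omega=|x|+\|e\|$, and all constants are independent of $m$.*

(a) *$\phi(x)=x^-+O(|x^+|^2)$ and $|(T_ex)^+|\le q|x^+|+C(|\phi(x)|+\|e\|)$.*

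(b) *$\phi_{m-1}(T_ex,e)=A\phi_m(x,e)+O(\omega|\phi_m(x,e)|)$ for $1\le m\le\infty$.*

(c) *If $e+v$ is another such field, then $\phi_m(x,e+v)=\phi_m(x,e)-Lv+O(\|v\|^2)$, where $L=L_{m,x,e}$ is linear and $Lv=B_mv(0)^-+O(\omega\|v\|)$.*

(d) *$|\phi_m(x,e)-\phi_\infty(x,e)|\le Cq^m$.*

**Proof.** For a bounded sequence $y=(y_i)_{i\ge0}$ let
$$(\Gamma y)_j=\Big(\sum_{i<j}S^{j-1-i}y_i^+,\ -\sum_{i\ge j}A^{j-1-i}y_i^-\Big),$$
and put $R_i=T-(I-H)-1_{i<m}e$. A bounded sequence $z$ satisfies $z_0^+=x^+$ and $z_{j+1}=(I-H)z_j+R_j(z_j)$ exactly when
$$z=(S^jx^+,0)_j+\Gamma(R_i(z_i))_i .$$
The operator $\Gamma$ is bounded in the norms $\sup_jq^{-\max(l-j,0)}|y_j|$, uniformly in $l\ge0$. For small $r_1,r_0$ the right side is therefore a $\frac12$-contraction in each of them.

Let $z$ be its fixed point and $h_m=z_0^-$. Then $z$ is 2-Lipschitz and $h_m$ is 1-Lipschitz in $x^+$. Also $\sup_j|z_j|\le C(|x^+|+\|e\|)$, and $DR_i=O(\omega)$ on a ball containing $x$ and all $z_j$. This gives the first part of (a). The second part follows from $|x|\le2|x^+|+|\phi(x)|$ and $\|S\|<q$.

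Since $x-z_0=(0,\phi_m)$, we have $T_ex-z_1=(0,A\phi_m)+O(\omega|\phi_m|)$. As $\phi_{m-1}(z_1,e)=0$, (b) follows.

The fixed point $z'$ for $e+v$ is within $C\|v\|$ of $z$. Taylor's formula then gives
$$z'-z=-(I-\Gamma\,DR(z))^{-1}\,\Gamma(1_{i<m}v(z_i))_i+O(\|v\|^2),$$
which yields (c). Finally, the equations for $m$ and $\infty$ differ only in the terms with $i\ge m$. The norm with $l=m$ gives (d). ■

The equation $\phi_m(x,e_n)=0$ says that $m$ steps with size $n$ land on the stable manifold of $T$. The quantity $|\phi_\infty(x,e_n)|$ lies between the distance from $x$ to the stable manifold of $T_n$ and twice that distance. Near the fixed point of $T_n$ this manifold is determined by $\hat f_n$ alone, because orbits on it which start near the fixed point stay near it.

Parts (b) and (c) give
$$\phi(T_ex)=A\phi(x)-e(0)^-+O\big(\omega(|\phi(x)|+\|e\|)\big). \tag{6}$$
We also use the normalized maps $\psi_m=\Sigma^{-1/2}B_m^{-1}\phi_m$ for $1\le m\le\infty$, and $\psi_0=\Sigma^{-1/2}B_1^{-1}\phi$. Suppose that $x$ is $\mathcal F_n$-measurable, $|x|,\|e_n\|\le r_0$, $m\ge1$, and $n$ is large. Since $e_{n+1}-e_n=(\zeta_{n+1}-e_n)/(n+1)$, part (c) shows that $\Delta=\psi_m(x,e_{n+1})-\psi_m(x,e_n)$ satisfies
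$$|\Delta|\le\frac Cn,\qquad |E_n\Delta|\le\frac Cn\Big(\|e_n\|+\frac1n\Big),\qquad n^2E_n\Delta\Delta^T=I+O(r_0). \tag{7}$$

The remaining lemmas of this section concern the sample.

**Lemma 2.2.** *We have $E\sup_{N\ge n}\|e_N\|^4\le C/n^2$ and $E\max_{N\le n}\|Ne_N\|^2\le Cn$. With probability at least $1-Cn^{-0.4}$, the bound $\|e_N\|\le N^{-0.4}$ holds for all $N\ge n$.*

**Proof.** The entries of $\zeta_i$ and $D\zeta_i$ are uniformly bounded and Lipschitz, with a common compact support. The entropy bound for empirical processes [17] gives $E\|e_n\|\le C/\sqrt n$, and the bounded differences inequality gives $E\|e_n\|^4\le C/n^2$. Apply Doob's inequality to the reverse submartingale $\|e_n\|$ and to the submartingale $\|ne_n\|$. The last claim follows by summing over dyadic ranges. ■

**Lemma 2.3.** *For $K\ge3$ and $\delta>0$ there are $K'$ and $c>0$ such that the following holds for all large $n$ and all $n'\in[n,2n]$. Suppose that $\sqrt n\|e_{n'}\|\le K$. Let $\gamma:[n'/n,\infty)\to\mathbb R^u$ be an $\mathcal F_{n'}$-measurable $K$-Lipschitz path which starts at $\sqrt n\,w_{n'}$ and vanishes on $[K,\infty)$. Then, given $\mathcal F_{n'}$, with probability at least $c$,*
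$$|\sqrt n\,w_N-\gamma(N/n)|\le\delta\quad\text{and}\quad\sqrt n\|e_N\|\le K'\qquad\text{for all }N\ge n'. \tag{8}$$

**Proof.** By rescaling we may take $n'=n$. For $t=N/n$ let $W(t)=n^{-1/2}\sum_{n<i\le N}\zeta_i(0)^-$. The first condition reads $|W(t)-t\gamma(t)+\gamma(1)|\le\delta t$.

By the Hájek–Rényi inequality there is an integer $R\ge K$ such that, with probability at least $\frac12$, $|W(t)-W(R)|\le\delta t/2$ for all $t\ge R$. On $[1,R]$ the functions $t\gamma(t)-\gamma(1)$ form a relatively compact family. By Donsker's theorem and A4, $W$ stays within $\delta/2$ of any one of them with probability bounded below. These two events are independent and imply the first condition.

Finally, $\|e_N\|\le\|e_n\|+\|\sum_{n<i\le N}\zeta_i\|/N$. The last term is independent of $\mathcal F_n$ and is at most $2\sup_{j\ge n}\|e_j\|$. By Lemma 2.2, a large $K'$ makes the second condition fail with arbitrarily small conditional probability. ■

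When (8) holds we say that the sample *follows $\gamma$ within $\delta$*.

**Lemma 2.4.** *Let $y_i$ be i.i.d. centered vectors whose dimension and norm are at most $\log n$. For large $n$ they can be coupled with a Brownian motion $B$ of the same covariance so that $\sup_{s\le n}|\sum_{i\le\lceil s\rceil}y_i-B(s)|\le n^{0.47}$ with probability at least $1-n^{-0.1}$.*

**Proof.** We use Yurinskii's theorem [12, Chapter 10]. It couples a sum of independent centered $k$-vectors with a Gaussian vector of the same covariance, so that they differ by more than $3\delta$ with probability at most $C_0D(1+|\log D|/k)$. Here $D=k\delta^{-3}\sum E|y_i|^3$ and $C_0$ is universal.

Apply it with $\delta=n^{0.4}$ to each of $\lceil n^{1/15}\rceil$ blocks of nearly equal length, and interpolate by Brownian bridges. Up to logarithmic factors, the total failure probability is $n^{-0.2}$ and the accumulated error is $n^{7/15}$. By Hoeffding's maximal inequality and its Gaussian analogue, the oscillations inside the blocks are of the same order, except with probability $1/n$. ■

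**Lemma 2.5.** *Let $G_n\in\mathcal F_n$ and $G_n'\in\mathcal F_\infty$. Suppose that $P(G'_n\mid\mathcal F_n)\ge c>0$ on $G_n$ for large $n$. Then, almost surely, if infinitely many $G_n$ occur, so do infinitely many $G_n'$.*

**Proof.** Apply Lévy's zero–one law to $\bigcup_{n\ge j}G_n'$ for each $j$. ■

## 3 The Algorithms

The general method is the following.

**ALGORITHM 1.**

**S0** Input: $x_0$, $\eta,\beta\in(0,1)$ and a rule. Put $k=0$.

**S1** Obtain $N_k$ from the rule.

**S2** Compute $x_{k+1}$ from (3) and (4), increase $k$ by one, and go to S1.

We now give two rules which keep returning the iterate to the vicinity of the stable manifold. Steering onto a stable manifold by small perturbations is the idea of Ott, Grebogi and Yorke [9]. Here the only available perturbation is the sampling error.

The first rule reveals a long stretch of the sample and then selects useful shorter averages from it.

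**ALGORITHM 2.**

**S0** Input: a large integer $n_1$. Put $n=n_1$.

**S1** Make one iteration with size $n^2$, and call the result $x$.

**S2** Find integers $s_1,\dots,s_u\in[n,n^2]$ which minimize $|\phi_\infty(T_{s_u}\circ\dots\circ T_{s_1}(x),e_{n^2})|$. If this expression is undefined, take $s_i=n$.

**S3** Make $u$ iterations with sizes $s_1,\dots,s_u$. Replace $n$ by $\lceil n^{1.25}\rceil$ and go to S1.

This rule is predictable. Apart from the fixed local coordinates and cutoff, it uses only sample averages.

The second rule is monotone, so it has to wait for a useful average. It watches $M$ targets at once, one for each of $M$ possible numbers of repeated steps. In the plane, this is what makes the failure probabilities summable.

**ALGORITHM 3.**

**S0** Input: a large integer $j_0$. Put $j=j_0$ and $n_0=0$.

**S1** Let $x$ be the present iterate. Put $M=j^2$, $\rho=|\phi(x)|$ and $r=\rho^{1.02}$.

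**S2** Increase $N$ through the range $\rho^{-1.99}\le N-n_0\le\rho^{-2}+1$. Stop as soon as $N\|e_N\|\le\rho^{-1.002}$ and $0<|\psi_m(x,e_N)|\le2r$ for some $m\in(M,2M]$.

**S3** Make $m$ iterations with size $N$. Put $n_0=N$, increase $j$ by one, and go to S1.

If $\rho=0$ or S2 fails, the rule continues from the last inspected size, adding one realization per iteration. Algorithm 3 uses the true objective through $\phi$ and $\psi_m$. Theorem 4.5 shows that some such tailoring to the problem is unavoidable.

## 4 Convergence analysis

Assumptions A1–A4 are in force throughout.

### 4.1 Convergence to the saddle point

**Theorem 4.1.** *Let $p<1$, and let $u$ be arbitrary. For all large $n_1$, Algorithm 2 gives $P(\mathcal E)\ge p$ for every $x_0$ in some neighborhood of $x^*$. This remains true if the minimum in S2 is only attained up to a factor $4$.*

**Proof.** Let $\mathbf b_i$ be the coordinate vectors of $\mathbb R^u$. Call $\ell$ *good* if $\sqrt\ell\|e_N\|\le K'$ for $\ell\le N\le(2u+1)\ell$ and, for $i=1,\dots,u$,
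$$\big|\sqrt\ell\,A^{u-i}w_N-(2N/\ell-4i-1)\mathbf b_i\big|\le\frac1{4u}\qquad\text{for }2i\ell\le N\le(2i+1)\ell. \tag{9}$$
By Lemmas 2.2 and 2.3 we can fix $K'$ and $c$ with the following property. A large $\ell$ is good with probability at least $c$ given $\mathcal F_{\ell'}$, provided that $\ell'\le\ell$ and $\ell'\|e_{\ell'}\|\le\sqrt\ell$.

Try in turn the values $\ell_j=n\lceil\log n\rceil^{2j}\le n^{1.1}$, $j\ge1$, with $\ell'=(2u+1)\ell_{j-1}$. The number of trials is of order $\log n/\log\log n$, and in each the proviso fails with probability $O(\log^{-2}n)$. So, except with probability $C/\log n$, the interval $[n,n^{1.1}]$ contains a good $\ell$ and $\|e_N\|\le N^{-0.4}$ for all $N\ge n$. With probability at least $1-C/\log n_1$ this holds for every $n$ used by the algorithm. We work on that event.

Fix a small $r_2$, depending on $K'$. We show by induction that each pass starts with $|x^+|\le r_2$ and $|\phi(x)|\le n^{-0.6}$. For the first pass this defines the neighborhood.

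By (6), $|\phi|\le Cn^{-0.4}$ throughout the pass, whichever sizes are selected. Lemma 2.1(a) then preserves $|x^+|\le r_2$, so (5) applies. After S1 we have $|\phi(x)|\le Cn^{-0.6}=o(\ell^{-1/2})$.

Extend $e_N$ to real $N$ by linear interpolation. On the box $s_i\in[2i\ell,(2i+1)\ell]$, formula (6) gives
$$\sqrt\ell\,\phi(T_{s_u}\circ\dots\circ T_{s_1}(x))=-\sum_i\sqrt\ell\,A^{u-i}w_{s_i}+O(K'r_2)+o(1).$$
The error is below $\frac12$ if $r_2$ is small and $n_1$ is large. By (9), the $i$th component is positive on the face $s_i=2i\ell$ and negative on the opposite face. The Poincaré–Miranda theorem gives a zero in the box. Rounding it to integers gives $|\phi|\le C/\ell$.

Now $\phi_\infty(\cdot,e_{n^2})=\phi+O(n^{-0.8})$. The sizes selected in S2 therefore give $|\phi|\le Cn^{-0.8}\le\lceil n^{1.25}\rceil^{-0.6}$, which completes the induction. Thus $N_k\to\infty$, $\phi(x_k)\to0$ and $\|e_{N_k}\|\to0$. Lemma 2.1(a) yields $x_k\to0$. ■

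For Algorithm 3 we need a hitting estimate.

**Lemma 4.1.** *Let $u\le2$, let $M$ be large, and let $t=\log(1/\rho)\ge M^2$. Put $r=\rho^{1.02}$, $\tau_0=\rho^2$ and $\tau_1=\rho^{1.99}$. For $M<m\le2M$ let*
$$Z_m(\tau)=z_m+\tau\mu_m+W_m(\tau)\in\mathbb R^u,$$
*where $(W_m)_m$ is a possibly degenerate Brownian motion with $\operatorname{Cov}(W_m(1),W_l(1))=I+O(\|A\|^{-3M})$ for all $m,l$. Suppose that*
$$|z_m|\le C\rho,\qquad|\mu_m|\le C\tau_1^{-1/2},\qquad|z_m-z_l|\ge c\|A\|^{-2M}\rho\quad(l\ne m).$$
*Then, with probability at least $1-C/M$, we have $|Z_m(\tau)|=r$ for some $m$ and some $\tau\in[\tau_0,\tau_1]$.*

**Proof.** Except with probability $CMr/\rho$, all $|Z_m(\tau_0)|$ exceed $r$. It is therefore enough to reach the ball of radius $r$.

Let $u=1$ and fix $m$. Without drift, the reflection principle bounds the probability of having no zero in $[\tau_0,\tau_1]$ by $C\rho/\sqrt{\tau_1}=C\rho^{0.005}$. The drift has a Girsanov density with bounded second moment, so with drift the bound is $C\rho^{0.0025}$.

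Let $u=2$. Let $\sigma_m$ be the first $\tau\ge\tau_0$ with $|Z_m(\tau)|\le r$. Put $\sigma=\min(\tau_1,\min_m\sigma_m)$ and
$$U(\tau)=\frac1M\sum_m\log\frac{\max(|Z_m(\tau)|,r)}{\rho}\ \ge\ -0.02\,t .$$
Apply Itô's formula to $\log|\Sigma_m^{-1/2}Z_m|$, where $\Sigma_m$ is the covariance of $W_m(1)$. The second order term vanishes. Since $E|Z_m(\tau)|^{-1}\le C\tau^{-1/2}$ and $E|Z_m(\tau_0)|\le C\rho$, we obtain
$$E\,U(\sigma)\le C+C\max_m|\mu_m|\int_0^{\tau_1}\tau^{-1/2}d\tau\le C. \tag{10}$$

Next we show that two targets are rarely approached together. For $l\ne m$ write $W_l=QW_m+W'$, where $Q=I+O(\|A\|^{-3M})$ and $W'$ is independent of $W_m$. Then
$$Z_l=QZ_m+b+\tau\mu+W',\qquad b=z_l-Qz_m,\quad\mu=\mu_l-Q\mu_m,$$
and $|b|\ge c\|A\|^{-2M}\rho$.

Put $\epsilon=M^{-4}$. The times in $[\tau_0,\tau_1]$ with $|b+\tau\mu|<\epsilon|b|$ lie in an interval $[\tau',(1+3\epsilon)\tau']$, where $\tau_0\le\tau'\le\tau_1$. The vector $Z_m(\tau')$ has density at most $C/\tau'$. The oscillation of $Z_m$ over this interval is independent of $Z_m(\tau')$ and has second moment at most $C\epsilon\tau'$. Hence $\sigma_m$ falls in the interval with probability at most $C(\epsilon+r^2/\rho^2)$.

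For every $y\neq0$ and every centered Gaussian vector $g$, projection on $y$ shows that $P(|y+g|\le\epsilon|y|)\le C\epsilon$. Apply this given $W_m$, and sum over the pairs $l\ne m$. Outside an event of probability $O(M^{-2})$,
$$|Z_l(\sigma_m)|\ge\epsilon^2|b|-2r\ge e^{-CM}\rho\qquad\text{whenever }\sigma_m\le\tau_1\text{ and }l\ne m.$$
We may also assume that all $|Z_m(\tau_1)|\ge\rho^{0.996}$, which fails with probability at most $CM\rho^{0.002}$.

Outside these exceptional events, $U(\sigma)\ge-0.02t/M-CM$ if the ball is reached, and $U(\sigma)\ge0.004t$ otherwise. So (10) gives
$$0.004\,t\,P(\text{the ball is not reached})\le C(1+t/M+M).$$
Since $t\ge M^2$, the lemma follows. ■

**Theorem 4.2.** *Let $u\le2$ and $p<1$. For all large $j_0$, the monotone Algorithm 3 gives $P(\mathcal E)\ge p$ for every $x_0$ in some neighborhood of $x^*$, outside the Lebesgue null set $\{\phi=0\}$.*

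**Proof.** Suppose that a pass starts with
$$|x|\le\|A\|^{-3M},\qquad0<\rho\le e^{-M^2},\qquad n_0\le\rho^{-1.99},\qquad n_0\|e_{n_0}\|\le\rho^{-0.995}. \tag{11}$$
For the first pass, where $n_0e_{n_0}=0$, this defines the neighborhood. We show that, given the past, S2 succeeds with probability at least $1-C/M$, and that success implies (11) for the next pass.

By Lemma 2.2, the inequality $N\|e_N\|\le\rho^{-1.002}$ holds on the whole range of S2, except with probability $C\rho^{0.004}$. It implies $\|e_N\|\le\rho^{0.988}$. By Lemma 2.1(c),
$$\psi_m(x,e_N)=z_m-L_me_N+O(\|e_N\|^2),\qquad z_m=\Sigma^{-1/2}B_m^{-1}\phi(x),$$
where $L_m$ is linear and $L_m\zeta_i=\Sigma^{-1/2}\zeta_i(0)^-+O(|x|)$ has mean zero. Since $B_m^{-1}=(A-I)(I-A^{-m})^{-1}$, the points $z_m$ are separated as in Lemma 4.1.

Use Lemma 2.4 with $n=\lceil\rho^{-2}\rceil$ to couple the vectors $(L_m\zeta_i)_{M<m\le2M}$, $i>n_0$, with a Brownian motion $B$. By time inversion, $W(\tau)=-\tau B(1/\tau)$ is again a Brownian motion. Put $\mu_m=n_0(z_m-L_me_{n_0})$. By (11), all hypotheses of Lemma 4.1 hold. For $\tau\in[\tau_0,\tau_1]$ and $N=n_0+\lceil1/\tau\rceil$, the coupling gives
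$$\frac N{N-n_0}\,\psi_m(x,e_N)=Z_m(\tau)+O(\rho^{1.05}).$$
The error is $o(r)$. So $|Z_m(\tau)|=r$ implies $0<|\psi_m(x,e_N)|\le2r$, and the bound on the failure probability follows.

Suppose that S2 succeeds. By Lemma 2.1(b), each of the $m$ steps multiplies $|\phi_{m-i}(T_N^ix,e_N)|$ by a factor between $1$ and $C$. By parts (c) and (a), we obtain inductively
$$|\phi(T_N^ix)|\le\rho^{0.9},\qquad|T_N^ix|\le C(q^i|x|+\rho^{0.9}),\qquad 0\le i\le m, \tag{12}$$
so (5) applies to these steps. The new value $\rho'$ satisfies $0<\rho'\le C^{2M}r\le\rho^{1.01}$.

The new value of $M$ is $M+2\sqrt M+1$, so the first two conditions of (11) persist for large $j_0$. The last two follow from $N\le3\rho^{-2}$ and $N\|e_N\|\le\rho^{-1.002}$.

All passes therefore succeed with probability at least $1-C\sum_{j\ge j_0}j^{-2}$. In that case $N_k\to\infty$, and $x_k\to0$ by (11) and (12). ■

### 4.2 Avoidance of the saddle point

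We now fix an arbitrary rule and use the number $n$ of revealed realizations as time. Call $x_k$ *current at $n$* if $\bar N_{k-1}\le n\le\bar N_k$. Let $X_n$ be the iterate $x_k$ with $\bar N_{k-1}\le n<\bar N_k$.

Call $n$ *regular* if $X_n$ exists, $\|e_n\|\le r_0$, all iterates current at $n$ have norm at most $r_0$, and $N_k=n$ whenever $\bar N_k=n$. This event belongs to $\mathcal F_n$. At a regular $n$, the point $X_n$ is obtained from $X_{n-1}$ by finitely many applications of $T_n$, possibly none. Almost surely on $\mathcal E^\uparrow$, all large $n$ are regular.

Put $Y(x)=(A-I)\phi(x)$ and $\Psi_n=\phi_\infty(X_n,e_n)$. Superscripts denote components. The first lemma says that, in each direction of negative curvature, the iterate must lie between the true and the sampled stable manifold.

**Lemma 4.2.** *Almost surely on $\mathcal E^\uparrow$, the following holds for every $K$. As $n\to\infty$ through values with $\sqrt n\|e_n\|\le K$, uniformly over the iterates $x$ current at $n$, the number $Y^i(x)$ is within $o(n^{-1/2})$ of the segment joining $0$ and $w_n^i$, for $i=1,\dots,u$.*

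**Proof.** Fix $K$ and $\delta>0$. Let $G_n$ be the event that $n$ is regular, $\sqrt n\|e_n\|\le K$, and one of these distances exceeds $2\delta/\sqrt n$. Let $G_n'$ be the part of $G_n$ on which the sample follows $\gamma(t)=\max(2-t,0)\sqrt n\,w_n$ within $\delta$. By Lemmas 2.3 and 2.5, it suffices to exclude $G_n'$ on $\mathcal E^\uparrow$ for large $n$.

Suppose that $G_n'$ occurs and $x_k$ is current at $n$. Then $N_j\ge n$ for $j\ge k$. Solving (6) backwards gives
$$\phi(x_j)=\sum_{l\ge j}A^{j-1-l}\Big(w_{N_l}+o\big(|\phi(x_l)|+n^{-1/2}\big)\Big),\qquad j\ge k.$$
Hence $\sup_{j\ge k}|\phi(x_j)|=O(n^{-1/2})$. Since $(a_i-1)\sum_{l\ge1}a_i^{-l}=1$, the number $Y^i(x_k)$ is a convex combination of the $w^i_{N_l}$ up to $o(n^{-1/2})$. Each of them is within $\delta/\sqrt n$ of the segment, which contradicts $G_n$. ■

Along the same values of $n$, formula (6) and Lemma 2.1(c) now give
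$$Y(T_nx)=AY(x)-(A-I)w_n+o(n^{-1/2}), \tag{13}$$
$$(A-I)\Psi_n=Y(X_n)-w_n+o(n^{-1/2}). \tag{14}$$

The next lemma shows that the iterate cannot track the sampled manifold. It is an exit time argument of the kind used in [10].

**Lemma 4.3.** *For small $\kappa>0$,*
$$\limsup_nP\Big(\mathcal E^\uparrow\cap\Big\{\max_{n\le N\le2n}|\Psi_N|<\kappa/\sqrt n\Big\}\Big)\le C\kappa^2.$$

**Proof.** Let $\tau$ be the first $N\ge n$ which is irregular, or has $|\Psi_N|\ge\kappa/\sqrt n$, or has $\|e_N\|>(\kappa n)^{-1/2}$. Put $U_N=\min(|\Psi_N|^2,4\kappa^2/n)$ at regular $N$, and $U_N=4\kappa^2/n$ otherwise.

For $n\le N<\min(\tau,2n)$ let $\tilde\Psi=\phi_\infty(X_N,e_{N+1})$. By (7), $|\tilde\Psi|\le2\kappa/\sqrt n$ and
$$E_N|\tilde\Psi|^2\ge|\Psi_N|^2+(c-C\kappa^{1/2})n^{-2}.$$
By Lemma 2.1(b), steps do not decrease $|\phi_\infty|$, so $U_{N+1}\ge|\tilde\Psi|^2$. Summation gives $E(\min(\tau,2n)-n)\le C\kappa^2n$, and hence $P(\tau\ge2n)\le C\kappa^2$.

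The third cause of stopping has probability at most $C\kappa^2$ by Lemma 2.2. On $\mathcal E^\uparrow$, the first has probability $o(1)$. ■

Together, the two lemmas force long gaps in the sequence of sample sizes.

**Lemma 4.4.** *Let $\mathcal E'\subset\mathcal E^\uparrow$ be an event in $\mathcal F_\infty$ with positive probability, and let $R\ge2$. There are a constant $K'$ and events $D_n$ with $\liminf_n P(\mathcal E'\cap D_n)>0$ such that, almost surely on $\mathcal E'$, along the large $n$ for which $D_n$ occurs:*

(a) *no $N_k$ lies in $(3n,3Rn]$, and $\sqrt n\|e_{3n}\|\le K'$;*

(b) *if $u\ge2$, then $\sqrt n\,\phi(X_{3n})\to0$.*

**Proof.** Let $\tau$ be the first regular $N\ge n$ with $|\Psi_N|\ge\kappa/\sqrt n$. By Lemmas 4.3 and 2.2 we can fix $\kappa$ and $K$ so that $G_n=\{\tau\le2n,\ \sqrt n\|e_\tau\|\le K\}$ satisfies $P(\mathcal E'\cap G_n)\ge P(\mathcal E')/2$ for large $n$.

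On $G_n$, some component $i$ of $\sqrt n(A-I)\Psi_\tau$ has absolute value at least $3\delta$, where $\delta\in(0,1]$ is a constant. We treat the case where it is negative, the other being symmetric. Choose $K_1>K$ with
$$(a_j-1)(K_1-1)\ge a_j(K+2)+1\qquad\text{for all }j. \tag{15}$$

Define a path $\gamma$ starting at $\sqrt n\,w_\tau$. On $[\tau/n,3]$ its $i$th component rises linearly to $K_1$ and the others are constant. On $[3,3R]$ it stays on the surface $\max_j|\gamma^j|=K_1$. If $u\ge2$ this surface is connected, and we let $\gamma$ visit both points $\pm K_1(1,\dots,1)$ during $(3,3R)$. Afterwards it goes to zero in unit time.

Let $D_n$ be the part of $G_n$ on which the sample follows $\gamma$ within $\delta$. By Lemma 2.3, $P(D_n\mid\mathcal F_\tau)\ge c$ on $G_n$. Since $\mathcal E'$ differs from an event of $\mathcal F_n$ by a set of probability $o(1)$, we get $\liminf P(\mathcal E'\cap D_n)>0$.

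Now work on $\mathcal E'\cap D_n$ with $n$ large. By (14), $Y^i(X_\tau)\le w^i_\tau-2\delta/\sqrt n$. For $\tau\le N\le3n$ we have $w_N^i\ge w^i_\tau-\delta/\sqrt n$. By (13) and induction, no step with size in $(\tau,3n]$ increases $Y^i$. Lemma 4.2 bounds $Y^i$ from below and the other components on both sides. Thus
$$\sqrt n\max_j|Y^j(X_{3n})|\le K+2.$$

Suppose that the next step has size $N\le3Rn$. Some $j$ has $\sqrt n|w_N^j|\ge K_1-1$. By (13) and (15), the new value of $Y^j$ has the sign opposite to $w_N^j$ and absolute value at least $(1-o(1))/\sqrt n$. This contradicts Lemma 4.2 and proves (a).

So $X_{3n}$ stays current on $[3n,3Rn]$. If $u\ge2$, each $w^j_N$ changes sign in this range, and is $O(1/n)$ when it does. Lemma 4.2 gives (b). ■

**Theorem 4.3.** *For any rule and any $\mathcal F_{\bar N_{k-1}}$-measurable forecasts $\hat N_k\in(0,\infty)$,*
$$P\Big(\mathcal E^\uparrow\cap\Big\{\sup_k|\log(N_k/\hat N_k)|<\infty\Big\}\Big)=0.$$
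*In particular, $P(\mathcal E)=0$ for every monotone rule which is predictable or has bounded ratios $N_{k+1}/N_k$.*

**Proof.** Otherwise there is $\Lambda\ge1$ for which $\mathcal E'=\mathcal E^\uparrow\cap\{\Lambda^{-1}\le N_k/\hat N_k\le\Lambda\text{ for all }k\}$ has positive probability. Write $X_n=x_k$ and let
$$G_n=\{n\text{ is regular},\ \sqrt n\|e_n\|\le K,\ \hat N_k\ge2\Lambda n\}\in\mathcal F_n.$$
Apply Lemma 4.4(a) with $R=2\Lambda^2$. For a suitable $K$, infinitely many $G_n$ occur on a part of $\mathcal E'$ of positive probability.

On $G_n$ put $\ell=\lfloor\hat N_k/(2\Lambda)\rfloor\ge n$, and choose a sign $s$ with $sY^1(x_k)\le0$. Given $\mathcal F_n$, Lemma 2.2 bounds $\sqrt\ell\|e_\ell\|$ by a constant with probability at least $\frac12$. By Lemma 2.3 at time $\ell$, with conditional probability bounded below,
$$s\sqrt\ell\,w_N^1\ge1\quad\text{and}\quad\sqrt\ell\|e_N\|\le K'\qquad\text{for }2\ell\le N\le4\Lambda^2\ell.$$
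By Lemma 2.5, this happens infinitely often on that part of $\mathcal E'$.

On $\mathcal E'$ the displayed range contains $N_k$. So (13) gives $s\sqrt\ell\,Y^1(x_{k+1})\le-(a_1-1)+o(1)$, while $sw^1_{N_k}>0$. This contradicts Lemma 4.2.

For the last claim take $\hat N_k=N_k$ in the predictable case, and $\hat N_k=\max(1,\bar N_{k-1})$ in the other. ■

The converse to Theorem 4.2 needs one more assumption.

**A5** The matrices $\Sigma$ and $A$ commute.

It holds, for example, if the noise is isotropic or if all negative eigenvalues of $H$ are equal.

**Theorem 4.4.** *If $u\ge3$ and A5 holds, then $P(\mathcal E^\uparrow)=0$ for every rule and every starting point.*

**Proof.** We show that transience is incompatible with Lemma 4.4(b). Choose the coordinates so that $\Sigma$ is diagonal too. The entries of $B_m$ increase with $m$, so Lemma 2.1(b) gives, for small $r_0$,
$$|\psi_{m-1}(T_ex,e)|\ge q^{-1}|\psi_m(x,e)|,\qquad1\le m\le\infty. \tag{16}$$

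Let $U_\delta(y)=s^{-1/2}$, where $s=(|y|^2+\delta^2)^{1/2}$. Its derivatives of order $j\le3$ are $O(s^{-1/2-j})$. Its Laplacian is at most $(\frac54-\frac u2)s^{-5/2}\le-\frac14s^{-5/2}$.

Let $n$ be large and regular, $m\ge1$, $n^{-0.95}\le\delta\le n^{-0.9}$ and $(1-1/n)\delta\le\delta'\le\delta$. By (7) and Taylor's formula at $y=\psi_m(X_n,e_n)$,
$$E_nU_{\delta'}(\psi_m(X_n,e_{n+1}))-U_\delta(y)\le\frac Cn\Big(\|e_n\|+\frac1n\Big)s^{-3/2}-\frac{s^{-5/2}}{16n^2}\le J_n, \tag{17}$$
where $J_n=Cn^{1/2}(\|e_n\|+1/n)^{5/2}$. In the first inequality, the Laplacian absorbs the covariance error $O(r_0n^{-2}s^{-5/2})$, the third order term $O(n^{-3}s^{-7/2})$, and the effect $O(\delta^2n^{-1}s^{-5/2})$ of changing $\delta$. The second inequality follows by maximizing over $s$.

By Lemma 2.2, $EJ_n\le Cn^{-3/4}$. Consequently, any nonnegative adapted sequence with bounded initial value and $E_nV_{n+1}\le V_n+CJ_n$ satisfies
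$$EV_n=O(n^{1/4}),\qquad V_n=O(n^{0.26})\ \text{almost surely}. \tag{18}$$
For the second claim, $n^{-0.26}V_n$ is a nonnegative supermartingale up to almost surely summable increments, and so converges [15].

First take $V_n=U_{n^{-0.9}}(\psi_\infty(X_n,e_n))$ for $n\ge n_0$, set to zero from the first irregular time on. By (16), steps do not increase it, so (18) applies. Since $n_0$ is arbitrary, almost surely on $\mathcal E^\uparrow$ and for all large $n$,
$$|\psi_\infty(X_n,e_n)|\ge n^{-0.6}. \tag{19}$$

Suppose that $P(\mathcal E^\uparrow)>0$. For large $n_0$, the part $\mathcal E'$ of $\mathcal E^\uparrow$ on which every $n\ge n_0$ is regular and satisfies (19) has positive probability. Put
$$b=q^{-1/20},\qquad\delta_{m,n}=n^{-0.9}\max(b^{-m},n^{-0.05}).$$
Let $\nu$ be the last time in $(n_0,n]$ at which a step was made, or $n_0$ if there is none. Define
$$V_n=U_{\nu^{-0.9}}(\psi_0(X_n))+\sum_{m\ge1}b^{-m/2}\,U_{\delta_{m,n}}(\psi_m(X_n,e_n)),$$
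and set it to zero from the first time at which regularity or (19) fails.

We claim that a step from $x$ to $T_nx$ does not increase this expression. The new term of index $m-1$ is at most the old term of index $m$ provided that
$$|\psi_{m-1}(T_nx,e_n)|^2+\delta_{m-1,n}^2\ge b^2\big(|\psi_m(x,e_n)|^2+\delta_{m,n}^2\big).$$
If $b^{-m}\ge n^{-0.05}$, this follows from (16) and $\delta_{m-1,n}=b\delta_{m,n}$. Otherwise $q^m<1/n$. Then Lemma 2.1(d), (16), (7) and (19) at time $n-1$ give $|\psi_m(x,e_n)|\ge n^{-0.6}-C/n$. Compared with this, $\delta_{m,n}$ is negligible, and the inequality follows from (16) and $b<1/q$.

By the claim and (17), $V_n$ satisfies (18). Its almost sure bound, used at time $\nu$, shows that on $\mathcal E'$ we eventually have $|\psi_0(X_n)|\ge\nu^{-0.9}$. Hence eventually $V_n\ge c|\phi(X_n)|^{-1/2}$.

By Lemma 4.4(b), for every constant $K$,
$$\liminf_nP(V_{3n}\ge Kn^{1/4})\ge\liminf_nP(\mathcal E'\cap D_n)>0.$$
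The right side does not depend on $K$. This contradicts $EV_n=O(n^{1/4})$. ■

We do not know whether A5 can be omitted. The next result needs neither A5 nor a condition on $u$.

### 4.3 Perturbations of the sampling law

Let $v(\xi)=\nabla F(x^*,\xi)^-$. Under $P_\theta$, let the $\xi_i$ be independent with density $1+\theta^Tv$ relative to their original law, and leave the law on $\mathcal F_0$ unchanged. Here $\theta$ ranges over a sufficiently small open ball $\Theta\subset\mathbb R^u$ centered at zero. By the implicit function theorem, the corresponding objective $f_\theta$ has a saddle point $x_\theta$ near $x^*$ which satisfies A1–A4. Define $\mathcal E_\theta$ and $\mathcal E_\theta^\uparrow$ with $x_\theta$ in place of $x^*$.

**Theorem 4.5.** *Let the rule and the law of $x_0$ not depend on $\theta$.*

(a) *For every rule, $P_\theta(\mathcal E^\uparrow_\theta)=0$ for Lebesgue almost every $\theta\in\Theta$.*

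(b) *There is a randomized predictable rule such that $P_\theta(\mathcal E_\theta)>0$ for every $\theta\in\Theta$, whenever $x_0$ has an everywhere positive density.*

**Proof.** We keep the objects $e_n$, $\phi_\infty$ and $\Psi_n$ built for $\theta=0$. By the remark after Lemma 2.1, near $x_\theta$ and for small sampling error, $|\phi_\infty(\cdot,e_n)|$ is within a factor $2$ of its counterpart built for $P_\theta$. So Algorithm 2 attains the minimum in its $P_\theta$-version up to a factor $4$. Draw $n_1$ independently of $x_0$ from a law with unbounded support. Theorem 4.1 then gives (b).

For (a) we use the shifting argument by which Bahadur [1] proved that superefficiency is confined to a null set. Let $\Pi$ be the joint law when $\theta$ is uniform on $\Theta$, and suppose that $\mathcal E^\uparrow_\theta$ has positive $\Pi$-probability. The sample determines $\theta$, since the averages of $v(\xi_i)$ tend to $\Sigma\theta$. Hence there are events $\mathcal E_n\in\mathcal F_n$, not depending on $\theta$, with $\Pi(\mathcal E_n\triangle\mathcal E_\theta^\uparrow)\to0$.

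Let $\bar e_\theta$ be the mean of $\zeta_1$ under $P_\theta$. Let $\tau$ be the first regular $N\ge n$ with $|\Psi_N|\ge\kappa/\sqrt n$. It does not depend on $\theta$. By Lemmas 4.3 and 2.2, applied to each $P_\theta$, there are $\kappa$ and $K$ such that
$$\liminf_n\Pi\big(\mathcal E_n\cap\{\tau\le2n,\ \sqrt n\|e_\tau-\bar e_\theta\|\le K\}\big)>0. \tag{20}$$

Let $\pi_\theta$ be the projection on the negative eigenspace of $\nabla^2f_\theta(x_\theta)$, and put $w_N(\theta)=\pi_\theta\nabla\hat f_N(x_\theta)$. On the event in (20), uniformly for bounded $h$ and $\theta'=\theta+h/\sqrt n$,
$$\sqrt n\,w_\tau(\theta')=\sqrt n\,w_\tau(\theta)-Q_\theta h+o(1),\qquad Q_\theta=\pi_\theta E[\nabla F(x_\theta,\xi)v(\xi)^T].$$
Since $Q_0=\Sigma$, the map $Q_\theta$ is onto the range of $\pi_\theta$ and has a uniformly bounded inverse. Given $\delta>0$, we can therefore fix $K'$ and a finite set of vectors $h$ so that the event in (20) is covered by the corresponding events $A_n(\theta')$, where
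$$A_n(\theta)=\mathcal E_n\cap\{\tau\le2n,\ \sqrt n|w_\tau(\theta)|\le\delta,\ \sqrt n\|e_\tau-\bar e_\theta\|\le K'\}\in\mathcal F_{2n}.$$

On $\mathcal F_{2n}$, the density of $P_\theta$ with respect to $P_{\theta'}$ has second moment at most $(1+C|h|^2/n)^{2n}$. So $P_\theta(A_n(\theta'))^2$ is at most a constant times $P_{\theta'}(A_n(\theta'))$. Integrate over $\theta$, discarding a boundary layer of vanishing measure, and shift the variable. This gives $\liminf\Pi(A_n(\theta))>0$.

Thus, with positive probability, $\mathcal E^\uparrow_\theta$ and infinitely many $A_n(\theta)$ occur together. Along these $n$, Lemma 4.2 and (14) for $P_\theta$ give
$$\kappa\le\sqrt n|\Psi_\tau|\le C\sqrt n|w_\tau(\theta)|+o(1)\le C\delta+o(1).$$
Here $C$ does not depend on $\theta$ or $\delta$, since the eigenvalues of the Hessians stay away from zero. For small $\delta$ this is a contradiction. ■

## 5 Application to the rule of Krejić and Krklec

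The rule of [5] compares the decrease measure $dm_k=\alpha_k|g_k|^2$ with the lack of precision $\varepsilon^N(x)=z\hat\sigma_N(x)/\sqrt N$. Here $z>0$ is a normal quantile and $\hat\sigma_N^2(x)$ is the sample variance of $F(x,\xi_1),\dots,F(x,\xi_N)$.

With a finite cap $N_{max}$, the convergence analysis in [5] reduces to deterministic descent on $\hat f_{N_{max}}$. We take $N_{max}=\infty$ and set their parameter $\nu_1$ to zero, the limit of the value $N_{max}^{-1/2}$ used in their experiments. The rule becomes the following.

- If $dm_k<\varepsilon^{N_k}(x_k)$, then $N_{k+1}$ is the first $N>N_k$ with $\varepsilon^N(x_k)\le dm_k$.
- Otherwise $N$ is lowered from $N_k$, one unit at a time, as long as $dm_k>\varepsilon^N(x_k)$ and $N$ exceeds a lower bound $N_k^{min}\ge2$. A safeguard test then chooses between the result and $N_k$.

The run is broken off if $g_k=0$ or the upward search does not end. The safeguard and the lower bound use only revealed realizations, and their form plays no role below.

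**Theorem 5.1.** *Suppose that A1–A4 hold, that $\operatorname{Var}F(x^*,\xi)>0$, and that $I-H$ is nonsingular. Then this rule has $P(\mathcal E)=0$ for every starting point. If the law of $F(x^*,\xi)$ has no atoms, then almost surely no infinite run converges to $x^*$.*

**Proof.** We work on $\mathcal E$ with $k$ large, so that $\alpha_k=1$ and $0\ne g_k\to0$. By A2 and the law of large numbers, $\sqrt N\varepsilon^N(x)\to c_*>0$ as $N\to\infty$ and $x\to x^*$. In every branch of the rule,
$$dm_k\ge\min\big(\varepsilon^{N_{k+1}}(x_k),\varepsilon^{N_{k+1}+1}(x_k)\big). \tag{21}$$
Thus $N_{k+1}^{-1/2}\le C|g_k|^2$. Lemma 2.2 gives $\|e_{N_{k+1}}\|=o(|g_k|)$, and hence
$$g_{k+1}=(I-H)g_k+o(|g_k|+|g_{k-1}|). \tag{22}$$

We claim that $\limsup|g_{k+1}|/|g_k|<1$. Choose $\mu\in(0,1)$ with $|(I-H)g|\ge2\mu|g|$ for all $g$. If $|g_k|<\mu|g_{k-1}|$ for all large $k$, the claim holds. Otherwise the opposite inequality holds at some late $k$, and by (22) it persists. Then $g_{k+1}=(I-H)g_k+o(|g_k|)$.

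In that case fix $\vartheta>0$. If $|g_k^-|\ge\vartheta|g_k^+|$ at a sufficiently late $k$, this inequality persists and $|g_k^-|$ grows geometrically, which is impossible. So $g_k^-=o(|g_k|)$, and the claim follows from $\|S\|<1$.

Since $N_k\to\infty$, there are arbitrarily late increases. After an increase at iteration $k$ we have $\varepsilon^{N_{k+1}-1}(x_k)>dm_k$, so the claim gives
$$\varepsilon^{N_{k+1}}(x_{k+1})\ge(1-o(1))\,dm_k>dm_{k+1}.$$
The next iteration is therefore an increase as well. Hence $\mathcal E=\mathcal E^\uparrow$ up to a null set, and $N_{k+1}=(c_*^2+o(1))\,dm_k^{-2}$. Theorem 4.3 with $\hat N_{k+1}=dm_k^{-2}$ gives $P(\mathcal E)=0$.

Finally, if an infinite run converges to $x^*$, then $dm_k=|x_{k+1}-x_k|\,|g_k|\to0$. If some size were used infinitely often, (21) would force $F(x^*,\xi_1)=F(x^*,\xi_2)$. In the absence of atoms this has probability zero, so almost surely such a run belongs to $\mathcal E$. ■

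The runs in Table 3 of [5] use a finite cap, a stopping tolerance and unbounded noise, and their Hessian has the eigenvalue $1$. They motivated our question but are not covered by Theorem 5.1. We have not treated quasi-Newton directions, degenerate stationary points, or trial steps long enough for backtracking to remain active near $x^*$.
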